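# Polynomial-Time Decomposition and a Treedepth Dichotomy for a Class of Mixed Integer Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider optimistic mixed-integer bilevel linear programs (MIBLPs) with integer data and bounded variables. Suppose that the joint constraint matrix has bounded entries and bounded dual treedepth, as in $n$-fold and tree-fold models. Suppose also that the upper-level variables occurring in the lower level are integer with polynomial range. We prove that the infimum can then be computed, and its attainment decided, in polynomial time. The numbers of variables and constraints at both levels are unrestricted, as are the sizes of the costs, right-hand sides and remaining bounds. Connecting constraints are allowed, and relatively complete response is not needed. A fixed number of integer upper-level variables may be exempted from these restrictions, as may continuous ones that enter a fixed number of rows. We also prove a converse: on every subgraph-closed class of dual graphs of unbounded treedepth, the problem is NP-hard with binary variables and entries of absolute value at most 4. For pure integer instances, the degree of our polynomial is doubly exponential in the treedepth, which is necessary under the Exponential Time Hypothesis.

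## 1. Introduction

We study MIBLPs of the form

$$
\begin{aligned}
\textbf{(P0)}\quad \inf_{x,y}\quad & c^tx+d^ty\\
\text{s.t.}\quad & Ax+By\le r,\quad x\in X,\\
& y\in\arg\max\{w^ty' : Py'\le s-Qx,\ y'\in Y\}.
\end{aligned}
$$

All data are integers, and any row may be an equation. The sets $X$ and $Y$ are boxes with finite integer bounds, in which some coordinates must be integer. Ties at the lower level are resolved in favor of the upper level. An upper-level row containing $y$ is a *connecting constraint*, and an upper-level variable with a nonzero column in $Q$ is a *linking variable*.

The infimum in (P0) need not be attained. To *solve* (P0) means to decide feasibility, compute the infimum, and return an optimal solution if there is one. Otherwise, a feasible solution within a given rational $\varepsilon>0$ of the infimum must be returned.

Yue, Gao, Zeng and You [1], extending Zeng and An [2], treat (P0) by generating lower-level integer solutions one at a time. They single out large numbers of lower-level integer variables as the difficulty to be addressed next. In their supply chain application, these variables form many small blocks joined by a few shared rows. Such structure makes single-level integer programs with small coefficients tractable. We ask whether it does the same for (P0).

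In this work, we measure block structure by the *dual treedepth* $h$ of the joint constraint matrix and obtain three results.

1. **Algorithm (Theorem 2).** For fixed $h$, bounded matrix entries and integer linking variables of polynomial range, (P0) is solvable in polynomial time. A limited set of *central* upper-level variables, such as plant openings and continuous capacities, is exempt from these conditions (Assumption 1).
2. **Dichotomy (Theorem 3).** Fix a bound $\Delta\ge4$ on the entries and let the linking variables be binary. Unless P = NP, a subgraph-closed class of dual graphs is tractable exactly when its treedepth is bounded.
3. **Degree (Theorems 2 and 4).** For pure integer instances, the degree of the polynomial is $2^{2^{O(h)}}$. Under the Exponential Time Hypothesis (ETH), it must be $2^{2^{\Omega(h)}}$, already for entries bounded by 2.

The main obstacle is that lower-level optimality couples all blocks through the large numbers in $w$. We show that it can be tested by moves of constant size, even with continuous variables. The best gains of partial moves then take only polynomially many values and can serve as states of a dynamic program. Large variable ranges are handled by dividing the space of central variables into polynomially many pieces, on each of which this dynamic program changes only by a translation.

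Section 2 reviews related work, and Section 3 gives the preliminaries. Sections 4 and 5 present the reformulations and the algorithm. Section 6 proves the lower bounds, Section 7 gives examples, and Section 8 concludes.

## 2. Literature review

Köppe, Queyranne and Ryan [3] used parametric integer programming [4] to solve bilevel programs with a pure integer lower level in polynomial time, including the attainment question. They fix the number of lower-level variables and the number of integer upper-level variables. This is the closest earlier result. It allows arbitrary coefficients in fixed dimension, whereas we allow arbitrary dimension with small coefficients.

Continuous bilevel linear programs are tractable for a fixed number of lower-level variables or constraints, but NP-hard with a single upper-level variable [5]. Further complexity results for the integer case appear in [6,7]. We know of no earlier polynomial-time result for the general form (P0) with growing numbers of lower-level integer variables and constraints.

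Single-level $n$-fold integer programs were shown to be tractable in [8]. Fixed-parameter algorithms for bounded entries and bounded primal or dual treedepth are given in [9] (see also [10]), and in [11] for mixed-integer programs. Recent work covers 4-block programs [12,13].

We borrow several ideas. The bound on Graver elements is from [10], the scaling of continuous variables is from [11], and our proximity argument follows [14]. Periodic dependence on the right-hand side goes back to Gomory [15] and is used for block structures in [16,17]. Dynamic programming over partial row sums is standard [18]. Improving directions [19], locally optimal followers [20] and network representations [21] have all been used in bilevel algorithms.

## 3. Preliminaries

**Definition 1** The *constraint region* consists of the points satisfying all rows, bounds and integrality conditions of both levels. The *inducible region* $IR$ consists of those for which $y$ is lower-level optimal.

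**Definition 2** The *dual graph* of a matrix has the rows as vertices. Two rows are adjacent if some column is nonzero in both. The *dual treedepth* is at most $h$ if the rows can be arranged in a rooted forest with at most $h$ levels so that, of any two adjacent rows, one is an ancestor of the other.

Variable bounds do not count as rows. Each column of such a matrix has at most $h$ nonzero entries. For fixed $h$, a forest can be found in polynomial time by trying all roots recursively. An $n$-fold matrix with $h_1$ shared rows and $h_2$ rows per block has dual treedepth at most $h_1+h_2$.

Some upper-level variables, possibly none, are designated *central*. All other variables are *local*. An upper-level row containing only central variables is *central*, and all other rows are *structured*.

**Assumption 1** For fixed integers $k\ge0$ and $h,\Delta\ge1$, and an integer $U\ge1$:

- (a) At most $k$ central variables are integer, and at most $k$ structured rows contain continuous central variables.
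- (b) The matrix of structured rows and local columns has dual treedepth at most $h$ and entries of absolute value at most $\Delta$.
- (c) Every local linking variable is integer, and its bounds differ by at most $U$.

Throughout, "constant" means depending only on $k,h,\Delta$, and "polynomial" refers to the input length and $U$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. We write $g'\sqsubseteq g$ if $g'_jg_j\ge0$ and $|g'_j|\le|g_j|$ for all $j$. A *circuit* is a nonzero integer kernel vector with minimal support and coprime entries.

We use four known facts.

**Fact 1** [10] Let an integer matrix have entries bounded by $\Delta$ and dual treedepth at most $h$. Every integer kernel vector $g$ is a sum of nonzero integer kernel vectors $g'\sqsubseteq g$ with $\|g'\|_1\le(2\Delta+1)^{2^h}$. In particular, circuits satisfy this bound.

**Fact 2** Every real kernel vector $g$ of an integer matrix with $N$ columns is a sum of at most $N$ terms $\alpha_ig^i\sqsubseteq g$, with $\alpha_i>0$ and $g^i$ a circuit. Hence a feasible point of a linear program (LP) with equations and bounds is optimal if and only if no circuit is a feasible improving direction.

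**Fact 3** [22] Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time.

**Fact 4** The *cells* of a finite family of rational affine functions are the nonempty sets obtained by prescribing the sign of each function. In fixed dimension, they can be listed in polynomial time.

We also use lexicographic weighting. Given finitely many rational linear forms and a bound $\Theta$, rapidly decreasing weights combine them into one form of polynomial encoding length. On every integer vector with $\ell_1$-norm at most $\Theta$, the combined form has the sign of the first given form that does not vanish.

## 4. Reformulations

### 4.1. Normal form

Let $x^c$ be the vector of central variables. In each structured row containing continuous central variables, move their contribution to the right-hand side and split it into an integer part and a fractional part. Collect the integer parts and the integer central variables in $z\in\mathbb Z^p$, and the fractional parts in $\xi\in[0,1)^q$. Then $p\le2k$ and $q\le k$. Let $\Gamma$ be the set of $(x^c,z,\xi)$ satisfying these relations, the central rows, and the bounds and integrality conditions on $x^c$.

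Give every structured row a slack variable belonging to the level of that row. For an equation, both of its bounds are zero. For an inequality, its bounds are zero and an integer large enough to be redundant. Slacks are continuous, except in a pure integer instance, where we declare them integer.

Let $v\in\mathbb R^N$ list the local variables and slacks. The structured rows become

$$
Wv=b+Cz+E\xi,\qquad \ell\le v\le u,\qquad v_j\in\mathbb Z\quad(j\in I), \tag{1}
$$

where the columns of $E$ are unit vectors.

Put $\gamma_0=(2\Delta+1)^{2^h}$. Let $M=\gamma_0!$, or $M=1$ for a pure integer instance. Multiply the equations by $M$ and measure the continuous coordinates of $v$ in units of $1/M$. **From now on, (1) denotes this scaled system.** It still contains a unit column for every row. Define the constants

$$
\Delta_1=M\Delta,\qquad \gamma=(2\Delta_1+1)^{2^h},\qquad \lambda=qM\gamma_0 .
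$$

Let $L\subseteq I$ index the local linking variables, and let $F$ index the lower-level variables. A superscript $l$ selects the lower-level rows. Write the two objectives as $c_c^tx^c+\hat c^tv$ and $w^tv$, where $w$ is now rational and vanishes outside $F$. The lower-level problem depends only on $(z,\xi,v_L)$. We call $v$ *bilevel feasible at* $(z,\xi)$ if it satisfies (1) and $v_F$ is lower-level optimal.

**Definition 3** Let $\mathcal L$ be the set of matrices $\Lambda\in\mathbb Z^{N\times q}$ with $\|\Lambda\|_1\le\lambda$, zero rows in $I$, and $W\Lambda=E$. A lower-level feasible point is *regular* if it lies in $\mathbb Z^F+\Lambda'\xi$ for an integer matrix $\Lambda'$ with $\|\Lambda'\|_1\le\lambda$, zero rows in $I$, and $W^l_F\Lambda'=E^l$.

The set $\mathcal L$ has polynomial size.

**Lemma 1** *Fix $z$, $\xi$ and the values of the integer variables. Every vertex of the polytope left by (1) lies in $\mathbb Z^N+\Lambda\xi$ for some $\Lambda\in\mathcal L$. Every vertex of the corresponding lower-level polytope is regular.*

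*Proof* The pure integer case is trivial. Otherwise, consider the system before scaling. Its continuous columns contain an identity matrix. A vertex therefore has a nonsingular basis matrix $W_B$ of continuous columns, and its other continuous variables are at bounds.

Each unit vector $e_i$ is a slack column. This column is either basic or forms a circuit with basic columns. By Fact 1, in both cases $MW_B^{-1}e_i$ is integral and has $\ell_1$-norm at most $M\gamma_0$. Thus $M$ times the vector of basic variables equals an integer vector plus $MW_B^{-1}E\xi$. Take $\Lambda=MW_B^{-1}E$, padded with zero rows.

The same argument applies to the lower-level system, which contains its own slacks. □

### 4.2. Short-move reformulation

Put $K=\gamma+2\lambda h\Delta_1\gamma+6\lambda$.

**Definition 4** Let $\mathcal H$ be the set of matrices $H\in\mathbb Z^{N\times(1+q)}$ such that $\|H\|_1\le K$, the rows outside $F$ are zero, and the last $q$ entries of each row in $I$ are zero. Write $H(\xi)=H\binom{1}{\xi}$.

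Since $K$ is constant, $\mathcal H$ has polynomial size.

**Lemma 2** *Let $v\in\mathbb Z^N+\Lambda\xi$ satisfy (1), where $\Lambda\in\mathcal L$. Then $v$ is bilevel feasible if and only if no $H\in\mathcal H$ satisfies*

$$
W^lH=0,\qquad \ell\le v+H(\xi)\le u,\qquad w^tH(\xi)>0. \tag{2}
$$

*Proof* A solution of (2) gives a better lower-level feasible point.

Conversely, suppose that $v_F$ is not optimal. By Lemma 1, there is a better regular point. Among the finitely many such points, choose $y'\in\mathbb Z^F+\Lambda'\xi$ so that $g=y'-v_F$ has the least $\ell_1$-norm. The point $v_F$ is itself regular. Indeed, $\Lambda_L=0$ and the lower-level rows involve only $L$ and $F$, so $W^l_F\Lambda_F=E^l$.

We claim that any nonzero integer vector $g'\sqsubseteq g$ with $W^l_Fg'=0$ equals $g$. Otherwise, $v_F+g'$ and $y'-g'$ are both regular feasible points closer to $v_F$ than $y'$ is. The first is better than $v_F$ if $w_F^tg'>0$, and the second is better if $w_F^tg'\le0$. Either case contradicts the choice of $y'$.

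At most $2\lambda$ coordinates of $g$ are fractional. Round them toward zero to obtain $\hat g$. The integer vector $e=W^l_F\hat g=W^l_F(\hat g-g)$ satisfies $\|e\|_1\le2\lambda h\Delta_1$.

Apply Fact 1 to the kernel vector $(\hat g,-e)$ of $W^l_F$ with an identity matrix appended. Appending unit columns does not change the dual graph, so all summands have norm at most $\gamma$. If some summand has the form $(g',0)$, the claim gives $\|g\|_1\le\gamma$. Otherwise there are at most $\|e\|_1$ summands, and $\|g\|_1\le2\lambda h\Delta_1\gamma+2\lambda$.

Write $g=g^0+(\Lambda'-\Lambda_F)\xi$ with $g^0$ integral. Let $H=(g^0\mid\Lambda'-\Lambda_F)$, padded with zero rows. Then $\|H\|_1\le\|g\|_1+4\lambda\le K$. Since $W^l_Fg=0$ and $W^l_F(\Lambda'-\Lambda_F)=0$, we have $W^lH=0$. Hence $H$ satisfies (2). □

### 4.3. Reference solutions

By lexicographic weighting, choose $\omega\in\mathbb Q^{N+q}$ so that, for every nonzero integer vector $g$ with $\|g\|_1\le\gamma$, the sign of $\omega^tg$ is that of the first nonzero entry of

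$$
(w^tg,\ -\hat c^tg,\ g_1,\ g_2,\ \dots). \tag{3}
$$

Here $w$ and $\hat c$ are padded with zeros. For $z\in\mathbb R^p$, consider

$$
\textbf{(LP}_z\textbf{)}\qquad \max\{\omega^t(v,\xi): Wv-E\xi=b+Cz,\ \ell\le v\le u,\ \xi\in[0,1]^q\}.
$$

Its matrix has the same dual graph as $W$, and its entries are bounded by $\Delta_1$. Put $D=((\Delta_1\gamma)!)^h$.

**Lemma 3** *One can compute in polynomial time a list $\mathcal F$ of affine maps $f:\mathbb R^p\to\mathbb R^{N+q}$ with the following properties.*

- (a) *Each $f(z)$ satisfies the equations of* (LP$_z$) *for all $z$.*
- (b) *Each difference $f(z)-f(z')$ with $z-z'\in D\mathbb Z^p$ is integral.*
- (c) *Whenever* (LP$_z$) *is feasible, some $f\in\mathcal F$ gives an optimal solution $f(z)$.*

*Proof* We prove this for every rational objective $\omega$ and every system with finite bounds, an integral affine right-hand side, entries bounded by $\Delta_1$, and a unit column for each row. We use induction on the number of levels of the forest, up to $h$. Each level contributes one factor $(\Delta_1\gamma)!$ to $D$. If there are no rows, one constant map suffices.

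*One tree.* Denote the vector of variables by $v$ and the root row by $a^tv=\beta(z)$. Deleting this row gives the *relaxed system*. Let $\mathcal C$ be the set of its integer kernel vectors $g$ with $\|g\|_1\le\gamma$ and $a^tg\ne0$. This set has polynomial size, and it contains the unit vector of the root's slack.

Refine $\omega$ lexicographically by the coordinates, so that it is nonzero on all nonzero integer vectors of norm at most $2\Delta_1\gamma^2$. By Fact 2, optimal solutions for the refined objective are optimal for the original one.

The numbers $\omega^tg/a^tg$, for $g\in\mathcal C$, divide the real line into open intervals. Choose a rational $\mu$ in each interval, and apply the induction hypothesis to the relaxed system with objective $\omega-\mu a$. For every resulting map $f$ and every $g\in\mathcal C$, output

$$
z\longmapsto f(z)+\frac{\beta(z)-a^tf(z)}{a^tg}\,g. \tag{4}
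$$

Property (a) holds by construction, and (b) holds because $|a^tg|\le\Delta_1\gamma$.

For (c), let $v^*$ be optimal at $z$. By LP duality, $v^*$ maximizes $\omega-\mu^*a$ over the relaxed system for some $\mu^*$. Take the sample $\mu$ of an interval whose closure contains $\mu^*$, and take $f$ such that $f(z)$ maximizes $\omega-\mu a$. For every circuit $g$ of the relaxed system, the sign of $(\omega-\mu a)^tg$ is constant on that interval. By Fact 2, $f(z)$ also maximizes $\omega-\mu^*a$.

Decompose $v^*-f(z)$ by Fact 2. Each circuit $g$ that occurs is a feasible direction at $f(z)$, so $(\omega-\mu^*a)^tg\le0$. Equality holds because both points are optimal. As $\omega^tg\ne0$, we get $a^tg\ne0$, so $g\in\mathcal C$. For two such circuits $g,g'$, the objective $\omega$ vanishes on $(a^tg')g-(a^tg)g'$. By the refinement, this vector is zero. Hence $v^*-f(z)$ is a multiple of a single $g\in\mathcal C$. The root row determines the multiple, so $v^*$ is given by (4).

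*Several trees.* The LP splits into one problem per tree and one for the zero columns. Compute a list for each. Form the cells of all functions that compare a coordinate of a listed map with one of its bounds, or compare the objective values of two maps in the same list. On each cell, select from each list a best map that respects the bounds, and concatenate the selected maps. Skip cells on which some list has no such map. Properties (a)–(c) are preserved.

By Fact 4, each level increases the list size and running time polynomially. There are at most $h$ levels. □

Let $f^v$ denote the first $N$ coordinates of $f$, and put $R=(N+q)U\gamma$.

**Lemma 4** *Let $v$ be bilevel feasible at $(z,\xi)$. Then there are $f\in\mathcal F$, $\Lambda\in\mathcal L$ and a point $v^*\in\mathbb Z^N+\Lambda\xi$, bilevel feasible at $(z,\xi)$, such that $f(z)$ is feasible for* (LP$_z$) *and*

$$
\hat c^tv^*\le\hat c^tv,\qquad \|v^*-f^v(z)\|_\infty\le R.
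$$

*Proof* Among the solutions of (1) that agree with $v$ on $L$, let $v^*$ be the largest in the lexicographic order (3). It exists by compactness. The points $v$ and $v^*$ face the same lower-level problem, and $w^tv^*\ge w^tv$. Thus equality holds, $v^*$ is bilevel feasible, and $\hat c^tv^*\le\hat c^tv$. Once its integer coordinates are fixed, $v^*$ is a vertex, so Lemma 1 provides $\Lambda$.

Let $f(z)$ be optimal for (LP$_z$). By Fact 2, write

$$
f(z)-(v^*,\xi)=\sum_i\alpha_ig^i
$$

with at most $N+q$ terms. If $g^i$ is nonzero in $L$ or in one of the last $q$ coordinates, then $\alpha_i\le U$.

Otherwise, we claim that $\alpha_i<1$. If $\alpha_i\ge1$, adding $g^i$ to $(v^*,\xi)$ gives a solution of (1) with the same $\xi$ and $v_L$. The choice of $v^*$ implies $\omega^tg^i<0$. Then $f(z)-g^i$ is feasible for (LP$_z$) and better than $f(z)$, a contradiction.

All multipliers are therefore at most $U$, and the distance bound follows from Fact 1. □

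### 4.4. Separable reformulation

Put $\rho=R+\lambda$ and $T=\rho+\lambda+K$. Extend $\ell$ and $u$ to the last $q$ coordinates by $0$ and $1$.

**Definition 5** A *piece* $\pi$ consists of:

1. a map $f\in\mathcal F$, a matrix $\Lambda\in\mathcal L$, and a residue class of $z$ modulo $D$;
2. a cell in $z$-space, on which $\ell\le f(z)\le u$, of the functions $f_j(z)-\ell_j-m$ and $u_j-f_j(z)-m$, where $1\le j\le N+q$ and $m=0,\dots,T$;
3. a cell in $\xi$-space of the functions $w^tH(\xi)$ for $H\in\mathcal H$, together with the functions $a^t\xi-m$ for integral $a,m$ with $\|a\|_1,|m|\le\lambda+K$.

Let $\Gamma_\pi$ be the part of $\Gamma$ in this residue class and these cells. We keep only pieces with $\Gamma_\pi\neq\emptyset$. By Lemma 3 and Fact 4, there are polynomially many pieces.

For each piece, fix the parameters $(z^\circ,\xi^\circ)$ of one point of $\Gamma_\pi$, and define

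$$
\tau_\pi(z,\xi)=f^v(z)-f^v(z^\circ)+\Lambda(\xi-\xi^\circ),
$$

$$
V_\pi=\{v\in\mathbb Z^N+\Lambda\xi^\circ:\ \|v-f^v(z^\circ)\|_\infty\le\rho\}.
$$

Let $S_\pi$ be the set of $v\in V_\pi$ that are bilevel feasible at $(z^\circ,\xi^\circ)$.

**Lemma 5** *Let $(x^c,z,\xi)\in\Gamma_\pi$ and $v\in V_\pi$. Then $v\in S_\pi$ if and only if $v'=v+\tau_\pi(z,\xi)$ is bilevel feasible at $(z,\xi)$.*

*Proof* The vector $f(z)-f(z^\circ)$ is integral. Suppose that $f_j(z^\circ)$ is within $T$ of one of its bounds. By the choice of the $z$-cell, $f_j(z)$ and $f_j(z^\circ)$ then equal the same integer or lie strictly between the same consecutive integers. In both cases they are equal. So each coordinate $j$ is of one of two kinds:

- (i) $f_j(z)=f_j(z^\circ)$;
- (ii) both values are farther than $T$ from both bounds.

The last $q$ coordinates are of kind (i). Lemma 3(a) therefore gives

$$
W\tau_\pi(z,\xi)=C(z-z^\circ)+E(\xi-\xi^\circ).
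$$

Hence $v$ satisfies its equations if and only if $v'$ does. Also $v'\in\mathbb Z^N+\Lambda\xi$, so both points satisfy the integrality conditions.

Let $H\in\mathcal H$. We show that $v+H(\xi^\circ)$ respects the bounds if and only if $v'+H(\xi)$ does. In a coordinate of kind (i), the two values have the form $m+a^t\xi^\circ$ and $m+a^t\xi$, with $m$ and $a$ integral and $\|a\|_1\le\lambda+K$. By the choice of the $\xi$-cell, they compare in the same way with every integer. In a coordinate of kind (ii), they are within $T$ of $f_j(z^\circ)$ and $f_j(z)$ respectively, so both respect the bounds.

Taking $H=0$ shows that $v$ satisfies (1) if and only if $v'$ does. Finally, $w^tH(\xi^\circ)$ and $w^tH(\xi)$ have the same sign. Thus (2) has the same solutions at both points, and Lemma 2 applies. □

**Theorem 1** *Under Assumption 1, (P0) is equivalent to*

$$
\textbf{(P1)}\quad \min_\pi\left[\ \inf_{(x^c,z,\xi)\in\Gamma_\pi}\big(c_c^tx^c+\hat c^t\tau_\pi(z,\xi)\big)+\min_{v\in S_\pi}\hat c^tv\ \right]
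$$

*in the following sense. Every feasible choice in (P1) gives a point $(x^c,v+\tau_\pi(z,\xi))$ of $IR$ with the same objective value. For every point of $IR$, some feasible choice in (P1) is at least as good.*

*Proof* The first assertion follows from Lemma 5.

For the second, take $v^*$, $f$ and $\Lambda$ from Lemma 4. Let $\pi$ be the piece with these $f$ and $\Lambda$ that contains the given $(x^c,z,\xi)$. The point $v^*-\tau_\pi(z,\xi)$ lies in $\mathbb Z^N+\Lambda\xi^\circ$ and is within $R+\lambda=\rho$ of $f^v(z^\circ)$. It therefore lies in $V_\pi$, and by Lemma 5 it lies in $S_\pi$. □

## 5. Algorithm

For each piece, (P1) separates into a master problem and a subproblem that share no variables.

### 5.1. Master problem

$$
\textbf{(P2)}\qquad \inf\{c_c^tx^c+\hat c^t\tau_\pi(z,\xi):(x^c,z,\xi)\in\Gamma_\pi\}.
$$

**Proposition 1** *In polynomial time, one can test whether $\Gamma_\pi$ is empty, find a rational point in it otherwise, and solve (P2).*

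*Proof* After parametrizing the residue class, $\Gamma_\pi$ is a bounded linear system with at most $2k$ integer variables and some strict inequalities. To test feasibility and find a point, maximize a common slack in the strict inequalities, capped at 1, using Fact 3.

The infimum is the optimal value of an LP obtained by fixing the integer variables and closing the strict inequalities. It thus has polynomial encoding length, and bisection followed by rational reconstruction finds it. A feasibility test at this value decides attainment. A test at this value plus $\varepsilon$ gives an $\varepsilon$-optimal point. □

### 5.2. Subproblem

$$
\textbf{(P3)}\qquad \min\{\hat c^tv:v\in S_\pi\}.
$$

This is still a bilevel program with an unrestricted number of variables at both levels.

**Proposition 2** *(P3) is solvable in polynomial time.*

*Proof* Write $v=v^0+\Lambda\xi^\circ$. The bounds and the definition of $V_\pi$ restrict each $v^0_j$ to an interval of at most $2\rho+1$ integers. The equations become $Wv^0=b+Cz^\circ$.

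*Ordering the columns.* Assign each nonzero column to its deepest nonzero row in the forest. Sort the columns by the depth-first preorder of these rows, with zero columns last. After column $j$, call a row *finished* if it has no later nonzero entry. Call it *open* if it has nonzero entries both among the first $j$ columns and later.

The columns assigned to any subtree are consecutive. So every open row lies on the path from a root to the row assigned to column $j$, and at most $h$ rows are open.

*States.* Consider an assignment to $v_1,\dots,v_j$ that satisfies all finished rows. Its state has two parts. The first lists the partial sums of $Wv^0$ in the open rows, and takes at most $(2\rho\Delta_1N+1)^h$ values.

The second part is a table $\Phi_j(Z,m)$. Here $m\in\{0,\dots,K\}$, and $Z$ is an integer matrix indexed by the lower-level rows, with $1+q$ columns, that vanishes outside the open rows. The entry $\Phi_j(Z,m)$ is the maximum of $w^tH(\xi^\circ)$ over all $H\in\mathcal H$ supported on the first $j$ variables such that

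$$
W^lH=Z,\qquad \|H\|_1=m,\qquad \ell_i\le v_i+H_i(\xi^\circ)\le u_i\quad(i\le j).
$$

An empty maximum is $-\infty$. We also set $\Phi_j(Z,m)=-\infty$ for all other arguments.

*Number of states.* Only matrices $Z$ with entries bounded by $\Delta_1K$ can give finite values. The table thus has at most

$$
J=(K+1)(2\Delta_1K+1)^{h(1+q)}
$$

relevant entries, which is a constant. Each entry is $-\infty$ or one of the numbers $w^tH(\xi^\circ)$ with $H\in\mathcal H$. There are consequently at most $(|\mathcal H|+1)^J$ tables in each layer, however large the entries of $w$ are.

*Transitions.* Initially, $\Phi_0(0,0)=0$ and all other entries are $-\infty$. For the arguments $(Z,m)$ of the table after column $j$,

$$
\Phi_j(Z,m)=\max_\eta\big\{\Phi_{j-1}(Z-W^l_j\eta,\ m-\|\eta\|_1)+w_j\eta(\xi^\circ)\big\}.
$$

Here $W^l_j$ is column $j$ of $W^l$. The row vector $\eta$ runs over the possible $j$-th rows of matrices in $\mathcal H$ with $\ell_j\le v_j+\eta(\xi^\circ)\le u_j$.

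To verify the recurrence, delete row $j$ from a matrix $H$ counted on the left. Its image under $W^l$ becomes $Z-W^l_j\eta$. This vanishes on rows finished before column $j$, since both terms do. It also vanishes on rows with no nonzero entry before column $j$. The shortened matrix is therefore counted on the right. Conversely, appending $\eta$ to a matrix counted on the right gives one counted on the left.

The old state and $v_j$ thus determine the new state. They also determine whether the newly finished rows are satisfied, and we allow the transition only if they are. Give the transition cost $\hat c_jv_j$.

By Lemma 2, a complete assignment lies in $S_\pi$ if and only if $\Phi_N(0,m)\le0$ for all $m$. So (P3) is a shortest path problem in an acyclic graph of polynomial size, which can be generated forward from the initial state. □

### 5.3. Decomposition algorithm

**Step 1 (Initialization).** Construct the normal form, compute $\mathcal F$, and list the pieces with their points $(z^\circ,\xi^\circ)$.

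**Step 2 (Master problems).** Solve (P2) for each piece.

**Step 3 (Subproblems).** Solve (P3) for each piece, and discard pieces with $S_\pi=\emptyset$.

**Step 4 (Termination).** If no piece remains, report infeasibility. Otherwise, return the least sum of the two values. If some minimizing piece has an attained master value, return its optimal point $(x^c,v+\tau_\pi(z,\xi))$. If none has, report non-attainment and return the point given by an $\varepsilon$-optimal master solution of a minimizing piece.

### 5.4. Correctness and running time

**Theorem 2** *Under Assumption 1, the algorithm solves (P0) in time polynomial in $U$ and the encoding lengths of the instance and of $\varepsilon$. For pure integer instances with fixed $k$ and $\Delta$, the degree of the polynomial is $2^{2^{O(h)}}$.*

*Proof* By Theorem 1, (P0) and (P1) agree on feasibility, infimum and attainment. Since $S_\pi$ is finite, the value of a piece is attained exactly when its master value is. This proves correctness. The time bound follows from Lemma 3, Fact 4 and Propositions 1 and 2.

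In the pure integer case, $M=1$, $q=\lambda=0$ and $K=\gamma=(2\Delta+1)^{2^h}$. The degrees $\delta_i$ in the induction of Lemma 3 satisfy $\delta_i=O((p+1)(\delta_{i-1}+\gamma))$. The number $D^p$ of residue classes is a constant factor. Finally, $|\mathcal H|\le(2N+1)^K$, so Proposition 2 has degree $O(h+KJ)$. All these degrees are $2^{2^{O(h)}}$. □

**Remark 1** Assumption 1(c) may be waived in a fixed number of lower-level rows. In each such row, replace the contribution of the local upper-level variables by a new continuous central variable, defined by a new upper-level equation. This increases $k$ and $h$ by constants. In an $n$-fold model, (c) therefore concerns only the upper-level variables that occur in the lower-level rows of individual blocks.

## 6. Limits of tractability

The reductions below start from Subset Sum: given positive integers $a_1,\dots,a_n\le a_0$, does some subset of $a_1,\dots,a_n$ sum to $a_0$?

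### 6.1. Dichotomy

**Theorem 3** *Fix $\Delta\ge4$ and a class $\mathcal G$ of graphs closed under taking subgraphs. Consider the instances of (P0) with binary linking variables whose joint constraint matrix has entries bounded by $\Delta$ and dual graph in $\mathcal G$. If $\mathcal G$ has bounded treedepth, they are solvable in polynomial time. Otherwise the problem is NP-hard, even when all variables are binary.*

*Proof* The first assertion is Theorem 2 with $k=0$ and $U=1$.

A depth-first search forest shows that treedepth is at most the number of vertices of a longest path. If $\mathcal G$ has unbounded treedepth, it therefore contains all paths.

Let all variables be binary. The lower level maximizes $\sum_{i=1}^na_iy'_i-a_0y_n$ subject to

$$
4(y_{i-1}-y_i)+(x_i+y_i-2y'_i-y''_i)=0,\qquad i=1,\dots,n.
$$

The upper level minimizes $\sum_ia_ix_i$ subject to $y_n=1$. The dual graph is a path, and the entries are bounded by 4.

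The second bracket lies in $[-3,2]$, so both brackets vanish. The lower level thus has exactly two feasible solutions. One has all $y_i=0$ and value $0$. The other has all $y_i=1$, $y'=x$, and value $\sum_ia_ix_i-a_0$. Hence $x$ is feasible if and only if $\sum_ia_ix_i\ge a_0$. The optimal value is $a_0$ exactly for the positive instances of Subset Sum. □

Single-level optimization over these constraints is an easy dynamic program, so the hardness comes from the second level.

### 6.2. Degree of the polynomial

**Theorem 4** *Under ETH, there is $\delta>0$ with the following property. For every $h\ge3$, no algorithm solves all pure integer instances satisfying Assumption 1 with $k=0$, $U=1$ and $\Delta=2$ in polynomial time of degree at most $\delta\,2^{2^{h-1}}$.*

*Proof* By the sparsification lemma [23] and the standard reduction from 3-SAT, ETH gives $\delta_0>0$ such that Subset Sum cannot be solved in time $2^{\delta_0n}$ times a polynomial. We use the grouping idea of [24].

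Put $m=2^{h-1}-2$ and $\kappa=2^m$. Divide the $n$ numbers into $\kappa$ groups of size at most $\lceil n/\kappa\rceil$. Let $a_{ij}$ run over the subset sums of group $i$.

The upper level has binary variables $x_{ij}$. It minimizes $\sum a_{ij}x_{ij}$ subject to $y_0=1$ and $\sum_jx_{ij}=1$ for every group $i$. The lower level has binary variables $y'_{ij}$ and integer variables $0\le y_i\le2^i$ for $i=0,\dots,m$. It maximizes $\sum a_{ij}y'_{ij}-a_0y_0$ subject to

$$
y'_{ij}\le x_{ij},\qquad y_i=2y_{i-1}\quad(i=1,\dots,m),\qquad \sum_{i,j}y'_{ij}=y_m.
$$

Deleting the last row from the dual graph leaves stars and a path on $m+1=2^{h-1}-1$ vertices. The dual treedepth is therefore at most $h$.

The lower level has one feasible solution with $y_0=0$ and $y'=0$, and one with $y_0=1$ and $y'=x$. As before, the optimal value is $a_0$ exactly for positive instances.

For fixed $h$, the instance has size $2^{n/\kappa}$ times a polynomial. An algorithm of degree at most $\delta_0\kappa$ would contradict ETH. Take $\delta=\delta_0/4$. □

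Under ETH, the fixed-parameter tractability of the single-level problem therefore does not extend to (P0).

### 6.3. The remaining assumptions

**Proposition 3** *With $\Delta=1$ and $h=3$, (P0) becomes NP-hard if any one of the following is allowed:*

1. *local integer linking variables with binary-encoded ranges;*
2. *local continuous linking variables in $[0,1]$;*
3. *one binary lower-level variable whose column is omitted in Assumption 1(b).*

*Proof* (1) Let $x_i,y_i\in\{0,\dots,a_i\}$. The lower level maximizes $\sum y_i$ subject to $y_i\le x_i$ and $y_i\le a_i-x_i$. The upper level minimizes $\sum y_i$ subject to $\sum x_i=a_0$. A feasible $x$ has value zero exactly when every $x_i$ lies in $\{0,a_i\}$.

(2) Let $y_i$ be binary and $y'_i\in[0,1]$. The lower level maximizes $\sum(a_0y'_i-a_iy_i)$ subject to $y'_i\le x_i$ and $y'_i\le y_i$. The choice $y_i=1$ is optimal exactly when $x_i\ge a_i/a_0$. The upper level maximizes $\sum a_iy_i$ subject to $\sum x_i\le1$. Its value is the largest subset sum not exceeding $a_0$.

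(3) Let all variables be binary. The lower level maximizes $\sum a_iy_i-a_0y_0$ subject to $y_i\le x_i$ and $y_i\le y_0$. The upper level minimizes $\sum a_ix_i$ subject to $y_0=1$. Its value is the smallest subset sum that is at least $a_0$. The omitted column is that of $y_0$.

In each case, there is at most one shared row, and the other rows form blocks of two. □

The constant $\Delta$ cannot be replaced by a polynomial bound either. Knapsack interdiction has dual treedepth at most 3 and remains NP-hard with unary data [7].

## 7. Examples

### 7.1. Example 1: generating responses

Let $x,y\in\{0,1\}^n$. The lower level maximizes $\sum y_i$ subject to $y\le x$, and the upper level minimizes $\sum(y_i-x_i)$. The optimal value is $0$, and $h=\Delta=1$.

The master problem of [1] requires $y$ to be at least as good for the lower level as every generated response that is feasible at $x$. Suppose that a nonzero binary vector has not been generated. Choose it as $x$, and obtain $y$ by changing one of its ones to zero. This pair is feasible for the master problem and has value $-1$. That method must therefore generate $2^n-1$ responses to close its gap, even on this simple subclass of Theorem 2.

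### 7.2. Example 2: hierarchical supply chain planning

Consider the model in [1, Appendix E] with a fixed number $k$ of plants and any number of products. Assume integer data, and assume that the capacity and resource coefficients, denoted there by $d_ja_{ij}$ and $d_je_{ij}$, are bounded by a constant.

Declare the binary plant openings and the continuous capacities central. The capacities enter $k$ structured rows. There are $2k+1$ shared rows: the connecting resource constraint, the capacity rows and the plant-opening rows. Deleting them leaves one star for each product, so $h\le2k+3$.

Theorem 2 solves this model in polynomial time for arbitrary costs. The same holds if the upper level also has a binary variable for closing each individual production line, subject to a fixed number of cardinality constraints.

## 8. Conclusions

For bounded coefficients and integer linking variables of polynomial range, bounded dual treedepth makes optimistic MIBLPs solvable in polynomial time. The result covers connecting constraints, a fixed number of continuous capacities, and unattained infima. It needs neither relatively complete response nor a feasibility tolerance. Unless P = NP, it extends to no subgraph-closed class of dual graphs of unbounded treedepth.

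The algorithm establishes a complexity classification, and its degree is too large for direct use. Under ETH, Theorem 4 shows that doubly exponential growth of the degree is unavoidable. For mixed-integer instances, the scaling in Section 4.1 gives a larger degree, and we do not know whether that increase is necessary.
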